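\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\bbG}{\mathbb{G}}
\newcommand{\bbN}{\mathbb{N}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbZ}{\mathbb{Z}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\bs}{{\bf s}}
\newcommand{\bt}{{\bf t}}
\newcommand{\bzero}{{\bf 0}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\pr}[1]{{\bf P}\left\{#1\right\}}
\newcommand{\expect}[1]{{\bf E}\left\{#1\right\}}
\newcommand{\qed}{\hfill$\Box$\par\medskip}

\begin{document}

\title{Interpolation of Random Hyperplanes:\\ A First-Moment Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $1\le k<d$, and draw $n$ independent uniform pairs, each made of a point of
$[0,1]^d$ and a $k$-dimensional subspace of $\bbR^d$. Consider the embeddings of
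$[0,1]^k$ in $[0,1]^d$ that obey fixed bounds on their first and second
derivatives and are uniformly non-degenerate. Arias-Castro proved that the
largest number of pairs matched by one such embedding, in position and tangent
space, is of order $n^{k/(k+(d-k)(k+2))}$ with probability tending to one. We
give a short, self-contained proof that uses no metric entropy and no covering
of the Grassmannian. For the upper bound, the pigeonhole principle reduces the
surface to a single path, and a first moment rules that path out.
\end{abstract}

\section{Introduction}

Experiments on contour perception \cite{FHH} ask an observer to find a smooth
curve in a field of randomly oriented segments. To know when such a curve stands
out, one needs to know how many of the segments a smooth curve can follow by
chance. For planar curves of bounded length and curvature and $n$ uniform
segments, Arias-Castro, Donoho, Huo and Tovey \cite{ADHT} found the order
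$n^{1/4}$. Arias-Castro \cite{AC} then answered the question for surfaces of any
dimension. The purpose of this paper is to give a simpler proof of his result.

Fix integers $1\le k<d$. Write $\bbG(k,d)$ for the Grassmannian of
$k$-dimensional subspaces of $\bbR^d$, and $\lambda$ for its unique probability
measure invariant under orthogonal maps. Given a differentiable
$f:[0,1]^k\to[0,1]^d$, let $\vec f(x)$ be the span of
$\partial_1f(x),\dots,\partial_kf(x)$. The map $f$ {\it interpolates} the pair
$(z,w)$ when $(f(x),\vec f(x))=(z,w)$ for some $x$. The data are pairs
$U_i=(Z_i,W_i)$, $i=1,\dots,n$, and two hypotheses are compared.
\begin{itemize}
\item {\it Null hypothesis.} The $U_i$ are independent. Each $Z_i$ is uniform on
$[0,1]^d$, and $W_i$ is independent of $Z_i$ with law $\lambda$.
\item {\it Alternative hypothesis.} Some $n_1$ of these pairs are replaced by
pairs interpolated by one unknown member of a class $\cF$.
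\end{itemize}

Below, $\|\cdot\|$ is the Euclidean norm, or the operator norm of a matrix, and
$\|\cdot\|_\infty$ is the supnorm. The angle between a vector $v\ne0$ and a
subspace $w$ is $\arcsin(\dist(v,w)/\|v\|)$. For $\beta\ge1$, the class $\cF$ of
\cite{AC} consists of the injective, twice differentiable maps
$f:[0,1]^k\to[0,1]^d$ that satisfy, for all $x\in[0,1]^k$ and $1\le s,t\le k$,
\begin{itemize}
\item[(F1)] $1/\beta\le\|\partial_sf(x)\|_\infty\le\beta$;
\item[(F2)] $\|\partial_{st}f(x)\|_\infty\le\beta$;
\item[(F3)] if $k\ge2$, the angle between $\partial_sf(x)$ and the span of the
other first partial derivatives at $x$ is at least $\theta=1/(2\beta(d-k))$.
\end{itemize}
Let $N_n(\cF)$ be the largest number of observations interpolated by a single
$f\in\cF$, and put
$$D=k+2(d-k)+k(d-k),\qquad \rho=\frac kD=\frac{k}{k+(d-k)(k+2)}.$$
The next two statements are Theorems 1.1 and 1.2 of \cite{AC}.

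\begin{theorem}\label{th:ub}
Let $1\le k<d$ and $\beta\ge1$. For some finite $B=B(k,d,\beta)$, the null
hypothesis implies
$$\lim_{n\to\infty}\pr{N_n(\cF)>B\,n^\rho}=0.$$
\end{theorem}
Thus the test that rejects when $N_n(\cF)>Bn^\rho$ has vanishing level, and it
detects every alternative with $n_1>Bn^\rho$.

\begin{theorem}\label{th:lb}
Let $1\le k<d$ and $\beta\ge1$. For some $A=A(k,d)>0$, the null hypothesis
implies
$$\lim_{n\to\infty}\pr{N_n(\cF)<A\,n^\rho}=0.$$
\end{theorem}

In \cite{AC}, Theorem \ref{th:ub} is obtained from a net of $\cF$. This requires
the entropy estimate of Kolmogorov and Tikhomirov \cite{KT} for H\"older
classes, a packing of $\bbG(k,d)$, and perturbation bounds for Gram--Schmidt
orthogonalization. Related work \cite{AEL}, on points without orientations,
builds such nets explicitly and traverses them in zig-zag order.

We do not approximate $\cF$ at all. A surface through more than $q^k$
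observations carries $q+1$ of them on a path of bounded length. We measure
length by a discrepancy whose balls of radius $t$ have probability $O(t^D)$, and
then such a path is unlikely to exist once $q^D$ exceeds a large multiple of
$n$. This accounts for the exponent $k/D$.

The tools are classical. Cutting a cube into columns to find a short path is the
strip method of Few \cite{Few}. Our exponential first-moment bound is the one
that Aldous and Krikun \cite[Section 3.3]{AK} use, and describe as standard, for
Euclidean paths through Poisson points. Berger and Torri \cite{BT1,BT2} also
count tuples, in order to bound the number of random points on a constrained
planar path. What we add is the reduction of the surface problem, tangent spaces
included, to a count of this kind. For Theorem \ref{th:lb} we keep the plan of
\cite{AC}, which picks one observation per cell and glues bumps. Here the bumps
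are cut-off affine maps, a union bound replaces the coupon collector's variance,
and one Gaussian computation supplies all that either theorem needs to know
about $\bbG(k,d)$.

Sections \ref{sec:ub} and \ref{sec:lb} prove the two theorems, with the Gaussian
computation placed in the Appendix. Sections \ref{sec:holder} and
\ref{sec:holderproof}, which are not needed for them, recover the remaining
theorems of \cite{AC} by the same method. All probabilities refer to the null
hypothesis. Each bad event is bounded by enclosing it in a Borel event, so
measurability of the maxima plays no role. The letters $c,C$ denote positive
constants that may change from line to line and depend only on the fixed
parameters of the problem.

\section{Proof of Theorem \ref{th:ub}}\label{sec:ub}

For $p=(z,w)$ and $p'=(z',w')$ in $\bbR^d\times\bbG(k,d)$, set
$$\Delta(p,p')=\max\Big\{\|z'-z\|,\ \ \dist(z'-z,w)^{1/2},\
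\max_{v\in w',\,\|v\|=1}\dist(v,w)\Big\}.$$
We need neither symmetry nor a triangle inequality for $\Delta$. We only need
that it is small along a surface and rarely small for a random pair.

\begin{lemma}\label{lem:lip}
There is $L=L(k,d,\beta)$ such that, for all $f\in\cF$ and $x,x'\in[0,1]^k$,
$$\Delta\big((f(x),\vec f(x)),\,(f(x'),\vec f(x'))\big)\le L\,\|x'-x\|_\infty.$$
\end{lemma}
{\it Proof of Lemma \ref{lem:lip}.}
Let $J$ be the Jacobian matrix of $f$ and $\delta=\|x'-x\|_\infty$. By (F1),
(F2) and Taylor's formula,
$$\|f(x')-f(x)\|\le C\delta,\qquad \|f(x')-f(x)-J(x)(x'-x)\|\le C\delta^2.$$
As $J(x)(x'-x)\in\vec f(x)$, this bounds the first two terms of $\Delta$.

By (F1) and (F3), each column of $J(x')$ lies at distance at least
$\beta^{-1}\sin\theta$ from the span of the others. Hence
$\|J(x')a\|\ge\beta^{-1}(\sin\theta)\|a\|_\infty$ for all $a\in\bbR^k$. In
particular $\vec f(x')$ has dimension $k$, and each of its unit vectors is
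$v=J(x')a$ with $\|a\|\le C$. By (F2),
$$\dist(v,\vec f(x))\le\|(J(x')-J(x))a\|\le C\delta,$$
which bounds the third term. \qed

\begin{lemma}\label{lem:slope}
A subspace $W$ with law $\lambda$ is almost surely the graph
$\{(u,Mu):u\in\bbR^k\}$ of a $(d-k)\times k$ matrix $M$, called its slope. With
constants depending only on $k$ and $d$,
$$c\,t^{k(d-k)}\le\pr{\|M\|\le t}\le C\,t^{k(d-k)},\qquad 0<t\le1.$$
\end{lemma}
The proof of Lemma \ref{lem:slope} is in Appendix \ref{app:slope}.

\begin{lemma}\label{lem:vol}
There is $K=K(k,d)\ge1$ such that $\pr{\Delta(p,U_1)\le t}\le Kt^D$ for every
$p=(z,w)$ and every $t>0$.
\end{lemma}
{\it Proof of Lemma \ref{lem:vol}.}
Taking $K\ge2^D$, we may assume $t\le1/2$. In orthonormal coordinates adapted to
$w\oplus w^\perp$, the first two terms of $\Delta$ confine $Z_1-z$ to
$[-t,t]^k\times[-t^2,t^2]^{d-k}$. This has probability at most
$2^dt^{k+2(d-k)}$.

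The third term involves only $W_1$, which is independent of $Z_1$. By invariance
of $\lambda$, we may compute its law with $w=\bbR^k\times\{0\}$. If this term is
at most $t$, the slope $M$ of $W_1$ satisfies
$\|Mu\|\le t(\|u\|+\|Mu\|)$ for all $u$, so $\|M\|\le2t$. By Lemma
\ref{lem:slope}, this has probability at most $Ct^{k(d-k)}$. Multiply the two
bounds. \qed

We turn to the theorem. Let $q$ be a positive integer. Partition $[0,1]^k$ into
$q^{k-1}$ columns, of width $1/q$ in each of the first $k-1$ coordinates and of
full height in the last. (When $k=1$ there is one column.)

Suppose that some $f\in\cF$ interpolates more than $q^k$ observations. By the
pigeonhole principle, $q+1$ of them have their parameters in the same column.
List these parameters as $x_0,\dots,x_q$, by increasing last coordinate. Each
step is at most $1/q$ plus the rise in that coordinate, so
\begin{equation}\label{eq:column}
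\sum_{j=1}^q\|x_j-x_{j-1}\|_\infty\le q\cdot\frac1q+1=2.
\end{equation}
By Lemma \ref{lem:lip}, there are then distinct indices $i_0,\dots,i_q$ for which
$$S=\sum_{j=1}^q\Delta(U_{i_{j-1}},U_{i_j})\le2L.$$

Now fix any distinct indices $i_0,\dots,i_q$. For every $p$, Lemma
\ref{lem:vol} gives
\begin{equation}\label{eq:laplace}
\expect{e^{-q\Delta(p,U_1)}}
=\int_0^\infty e^{-u}\,\pr{\Delta(p,U_1)\le u/q}\,du\le K\,D!\,q^{-D}.
\end{equation}
Integrating out $U_{i_q},U_{i_{q-1}},\dots,U_{i_1}$ in this order, we obtain
$$\pr{S\le2L}\le e^{2Lq}\,\expect{e^{-qS}}\le\big(K_1q^{-D}\big)^q,
\qquad K_1=e^{2L}K\,D!.$$
There are at most $n^{q+1}$ sequences of indices, and therefore
$$\pr{N_n(\cF)>q^k}\le n\,\big(K_1\,n\,q^{-D}\big)^q.$$
Take $q=\lceil(2K_1n)^{1/D}\rceil$. The right side is at most $n2^{-q}$, which
tends to zero, and $q^k\le Bn^\rho$ with $B=2^k(2K_1)^\rho$. \qed

\noindent{\bf Remark.}
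Using all the columns improves the probability bound. List $q^k+1$ parameters
column by column, by increasing height within each. The steps inside columns
total at most $2q^{k-1}$, and the changes of column at most $q^{k-1}$. The same
computation, with $q^k$ steps and $e^{3L}$ in place of $e^{2L}$, then gives
$\pr{N_n(\cF)>Bn^\rho}\le n\,2^{-n^\rho}$ for a larger $B$.

\section{Proof of Theorem \ref{th:lb}}\label{sec:lb}

Write $Z_i=(X_i,Y_i)\in\bbR^k\times\bbR^{d-k}$, let $M_i$ be the slope of $W_i$,
and put $y_0=(1/2,\dots,1/2)\in\bbR^{d-k}$. For a positive integer $q$, cut
$[0,1]^k$ into $m=q^k$ cubic cells of side $h=1/q$. The {\it core} of a cell is
the concentric cube of side $h/2$. With $\eta\in(0,1/2]$ a constant chosen
below, say that observation $i$ {\it occupies} the cell $Q$ if
$$X_i\mbox{ is in the core of }Q,\qquad \|Y_i-y_0\|_\infty\le\eta h^2,\qquad
\|M_i\|\le\eta h.$$

\begin{lemma}\label{lem:glue}
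If $\eta=\eta(k,d)$ is small enough, then $N_n(\cF)$ is at least the number of
occupied cells.
\end{lemma}
{\it Proof of Lemma \ref{lem:glue}.}
Fix a smooth $\phi:\bbR^k\to[0,1]$ that equals $1$ on $[-1/4,1/4]^k$ and
vanishes outside $[-1/3,1/3]^k$. For each occupied cell $Q$, with center $x_Q$,
choose an observation $i$ occupying it and let
$\ell_Q(x)=Y_i-y_0+M_i(x-X_i)$. Define
\begin{equation}\label{eq:glue}
g(x)=y_0+\sum_{Q\ {\rm occupied}}\phi\Big(\frac{x-x_Q}{h}\Big)\,\ell_Q(x),
\qquad f(x)=(x,g(x)).
\end{equation}
The summands have disjoint supports. On the core of $Q$, the maps $g$ and
$y_0+\ell_Q$ agree, as do their derivatives. So $f(X_i)=Z_i$ and
$\vec f(X_i)=W_i$ for every chosen $i$.

We check that $f\in\cF$. For $j=0,1,2$, the partial derivatives of order $j$ of
$\ell_Q$ on $Q$ have norm at most $C\eta h^{2-j}$, and those of the cutoff are
at most $Ch^{-j}$. By the product rule, the partial derivatives of order $j$ of
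$g-y_0$ have norm at most $C\eta h^{2-j}\le C\eta$, where $C=C(k,d)$. Choose
$\eta$ with $C\eta\le1/2$. Then $f$ is a smooth injection into $[0,1]^d$, (F2)
holds, and $\|\partial_sf\|_\infty=1$ gives (F1). Finally,
$\|\partial_sf\|\le2$, and the $s$th coordinate of $\partial_sf$ is $1$, while
that of $\partial_tf$ is $0$ for $t\ne s$. The angle in (F3) is thus at least
$\arcsin(1/2)\ge1/2\ge\theta$. \qed

By Lemma \ref{lem:slope}, a given observation occupies a given cell with
probability
$$(h/2)^k\,(2\eta h^2)^{d-k}\,\pr{\|M_1\|\le\eta h}\ \ge\ c_0h^D,
\qquad c_0=c_0(k,d)>0,$$
and it cannot occupy two cells. For large $n$, take
$q=\lfloor(c_0n/2)^{1/D}\rfloor\ge1$, so that $nc_0h^D\ge2$. A fixed family of
at least $m/2$ cells is then entirely unoccupied with probability at most
$$(1-c_0h^Dm/2)^n\le e^{-m}.$$
If fewer than $m/2$ cells are occupied, some such family is entirely unoccupied.
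There are at most $2^m$ families, so Lemma \ref{lem:glue} yields
\begin{equation}\label{eq:occupy}
\pr{N_n(\cF)<m/2}\le(2/e)^m.
\end{equation}
Since $m/2\ge An^\rho$ with $A=2^{-k-1}(c_0/2)^\rho$, the theorem follows. \qed

\section{A Second Testing Problem}\label{sec:holder}

The paper \cite{AC} also studies graphs of H\"older functions, with derivatives
observed in place of tangent spaces. We have not needed this problem, but the
same two arguments apply to it.

Fix $\alpha>1$ and $\beta>0$. Let $r$ be the largest integer strictly below
$\alpha$, and fix an integer $r_0$ with $1\le r_0\le r$. For a multi-index
$\bs\in\bbN^k$, where $0\in\bbN$, write $|\bs|$ for its order and $g^{(\bs)}$
for the corresponding partial derivative. The class $\cH$ consists of the $C^r$
maps $g:[0,1]^k\to[0,1]^{d-k}$ with $\|g^{(\bs)}(x)\|_\infty\le\beta$ for
$|\bs|\le r$ and
$$\|g^{(\bs)}(x')-g^{(\bs)}(x)\|_\infty\le\beta\|x'-x\|_\infty^{\alpha-r},
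\qquad|\bs|=r,$$
for all $x,x'$. An observation is now $U_i=(X_i,(Y_i^\bs)_{|\bs|\le r_0})$. Under
the null hypothesis all components of all observations are independent, with
$X_i$ uniform on $[0,1]^k$, $Y_i^\bzero$ uniform on $[0,1]^{d-k}$, and the other
$Y_i^\bs$ uniform on $[-\beta,\beta]^{d-k}$. A map $g$ interpolates $U_i$ if
$g^{(\bs)}(X_i)=Y_i^\bs$ for all $|\bs|\le r_0$. Define $N_n(\cH)$ accordingly,
and let
$$D_0=k+(d-k)\sum_{|\bs|\le r_0}(\alpha-|\bs|).$$
The following combines Theorems 2.1 and 2.2 of \cite{AC}.

\begin{theorem}\label{th:holder}
There are $0<A<B<\infty$, depending only on $k,d,\alpha,\beta,r_0$, such that the
null hypothesis implies
$$\lim_{n\to\infty}\pr{A\,n^{k/D_0}\le N_n(\cH)\le B\,n^{k/D_0}}=1.$$
\end{theorem}

\section{Proof of Theorem \ref{th:holder}}\label{sec:holderproof}

As before, $q$ is a positive integer and $h=1/q$.

\medskip\noindent{\it Upper bound.}
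A {\it jet} is a family $p=(x,(y^\bs)_{|\bs|\le r})$ with $x\in[0,1]^k$ and
$y^\bs\in\bbR^{d-k}$. Let $T_p$ be the polynomial map of degree at most $r$ with
$T_p^{(\bs)}(x)=y^\bs$ for $|\bs|\le r$, and define
$$\Delta(p,p')=\max\Big\{\|x'-x\|_\infty,\ \max_{|\bs|\le r}
\|y'^{\,\bs}-T_p^{(\bs)}(x')\|_\infty^{1/(\alpha-|\bs|)}\Big\}.$$
The new feature is that derivatives of order above $r_0$ are not observed. We
round them, at the scales used in \cite{KT}, and sum over the rounded values.
Let $\Xi$ be the set of families $\xi=(y^\bs)_{r_0<|\bs|\le r}$ with
$y^\bs\in(h^{\alpha-|\bs|}\bbZ\cap[-\beta,\beta])^{d-k}$. If $r_0=r$, it has one
element, the empty family. An observation $U_i$ and a family $\xi\in\Xi$ together
form a jet $(U_i,\xi)$, and
$$|\Xi|\le Cq^\gamma,\qquad\gamma=(d-k)\sum_{r_0<|\bs|\le r}(\alpha-|\bs|).$$

For $g\in\cH$, let $p_g(x)$ be the jet of derivatives of $g$ at $x$, with those
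of order above $r_0$ rounded toward zero to form an element of $\Xi$. Put
$\delta=\|x'-x\|_\infty+h$. The Taylor expansion of $g^{(\bs)}$ at $x$, of order
$r-|\bs|$, has error at most $C\delta^{\alpha-|\bs|}$ at $x'$. Rounding its
coefficient $g^{(\bt)}(x)$ adds at most
$h^{\alpha-|\bt|}\delta^{|\bt|-|\bs|}\le\delta^{\alpha-|\bs|}$, and rounding
$g^{(\bs)}(x')$ adds at most $\delta^{\alpha-|\bs|}$. Hence
$\Delta(p_g(x),p_g(x'))\le L\delta$ for a constant $L$. By the pigeonhole
argument leading to (\ref{eq:column}), if $N_n(\cH)>q^k$ then there are distinct
$i_0,\dots,i_q$ and $\xi_0,\dots,\xi_q\in\Xi$ with
$$\sum_{j=1}^q\Delta\big((U_{i_{j-1}},\xi_{j-1}),(U_{i_j},\xi_j)\big)\le3L.$$

Fix a jet $p$ and $u>0$. The inequality $\Delta(p,(U_1,\xi))\le uh$ confines
$X_1$ to a cube of side $2uh$. Given $X_1$, it confines each coordinate of each
$Y_1^\bs$ to an interval of length $2(uh)^{\alpha-|\bs|}$, and it leaves at most
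$1+2u^{\alpha-|\bs|}$ values for each coordinate of each entry $y^\bs$ of $\xi$.
Therefore
$$\sum_{\xi\in\Xi}\pr{\Delta(p,(U_1,\xi))\le uh}\le C(uh)^{D_0}(1+u)^\gamma.$$
Integrating against $e^{-u}\,du$ as in (\ref{eq:laplace}) gives
$\sum_\xi\expect{e^{-q\Delta(p,(U_1,\xi))}}\le Cq^{-D_0}$. We apply Markov's
inequality as before, and sum and integrate from the last step to the first:
$$\pr{N_n(\cH)>q^k}\le n\,|\Xi|\,\big(K_2\,n\,q^{-D_0}\big)^q$$
for a constant $K_2\ge1$. With $q=\lceil(2K_2n)^{1/D_0}\rceil$, this is at most
$Cnq^\gamma2^{-q}\to0$.

\medskip\noindent{\it Lower bound.}
Let $b=\min(1,\beta)/2$, $y_0=(b,\dots,b)$ and $0<\eta\le b$. Now observation $i$
occupies the cell $Q$ if $X_i$ is in its core,
$\|Y_i^\bzero-y_0\|_\infty\le\eta h^\alpha$, and
$\|Y_i^\bs\|_\infty\le\eta h^{\alpha-|\bs|}$ for $1\le|\bs|\le r_0$. This has
probability $c_0h^{D_0}$, with $c_0>0$ independent of $h$.

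Define $g$ by (\ref{eq:glue}), where $y_0+\ell_Q$ is the polynomial map of degree
at most $r_0$ that interpolates the observation chosen in $Q$. Then $g$
interpolates all the chosen observations. By the product rule, the partial
derivatives of $g-y_0$ of order $j\le r+1$ are bounded by $C\eta h^{\alpha-j}$,
with $C$ independent of $\eta$. The cases $j=r$ and $j=r+1$ give, for $|\bs|=r$,
\begin{align*}
\|g^{(\bs)}(x')-g^{(\bs)}(x)\|_\infty
&\le C\eta h^{\alpha-r}\min\{1,\|x'-x\|_\infty/h\}\\
&\le C\eta\|x'-x\|_\infty^{\alpha-r},
\end{align*}
because $0<\alpha-r\le1$. So $g\in\cH$ once $\eta$ is small enough that
$C\eta\le b$ in these bounds. The union bound that proved (\ref{eq:occupy}), with
$q=\lfloor(c_0n/2)^{1/D_0}\rfloor$, now gives
$\pr{N_n(\cH)<q^k/2}\le(2/e)^{q^k}\to0$. \qed

\appendix

\section{Proof of Lemma \ref{lem:slope}}\label{app:slope}

Let $G$ be a $d\times k$ matrix of independent standard normal entries, with top
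$k\times k$ block $G_1$ and bottom block $G_2$. The law of $G$ is invariant under
orthogonal maps of $\bbR^d$, so its column span has law $\lambda$. Almost surely
$G_1$ is invertible, and the span is the graph of $M=G_2G_1^{-1}$.

If $\|M\|\le t$, every entry of $G_2=MG_1$ lies in $[-t\|G_1\|,t\|G_1\|]$. The
normal density is less than $1/2$, so conditioning on $G_1$ gives
$$\pr{\|M\|\le t}\le t^{k(d-k)}\,\expect{\|G_1\|^{k(d-k)}}=C\,t^{k(d-k)}.$$
Conversely, $\|M\|\le t$ whenever $\|G_1^{-1}\|\le1$ and every entry of $G_2$
lies in $[-t/d,t/d]$. These two events are independent. The first has a fixed
positive probability, and for $t\le1$ the second has probability at least
$c\,t^{k(d-k)}$. \qed

\begin{thebibliography}{9}

\bibitem{AK}
D.~Aldous and M.~Krikun.
Percolating paths through random points.
{\it ALEA} 1 (2006), 89--109.

\bibitem{AC}
E.~Arias-Castro.
Interpolation of random hyperplanes.
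{\it Electron. J. Probab.} 12 (2007), 1052--1071.
Theorem numbers refer to arXiv:math/0609340.

\bibitem{ADHT}
E.~Arias-Castro, D.~L.~Donoho, X.~Huo and C.~A.~Tovey.
Connect the dots: how many random points can a regular curve pass through?
{\it Adv. in Appl. Probab.} 37 (2005), 571--603.

\bibitem{AEL}
E.~Arias-Castro, B.~Efros and O.~Levi.
Networks of polynomial pieces with application to the analysis of point clouds
and images. arXiv:0709.0258.

\bibitem{BT1}
Q.~Berger and N.~Torri.
Beyond Hammersley's last-passage percolation: a discussion on possible local and
global constraints. arXiv:1802.04046.

\bibitem{BT2}
Q.~Berger and N.~Torri.
Entropy-controlled last-passage percolation. arXiv:1805.11989.

\bibitem{Few}
L.~Few.
The shortest path and the shortest road through $n$ points.
{\it Mathematika} 2 (1955), 141--144.

\bibitem{FHH}
D.~J.~Field, A.~Hayes and R.~F.~Hess.
Contour integration by the human visual system: evidence for a local
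``association field''.
{\it Vision Research} 33 (1993), 173--193.

\bibitem{KT}
A.~N.~Kolmogorov and V.~M.~Tikhomirov.
$\varepsilon$-entropy and $\varepsilon$-capacity of sets in functional spaces.
{\it Uspekhi Mat. Nauk} 14 (1959), no.~2, 3--86.

\end{thebibliography}

\end{document}
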